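# Precise Limits on Improving the Box-Elastic Net under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements can be saved by replacing the Box-Elastic Net (Box-EN) with an arbitrary decoder, when a Gaussian measurement matrix is known up to an error of relative variance $\epsilon^2$. Let
$$K=1+\ln\frac{1+\mathrm{SNR}}{1+\epsilon^2\,\mathrm{SNR}}\le 1+\ln\frac1{\epsilon^2}.$$
For every bounded iid signal whose entries are nonzero with probability at most $1/5$, the tuned Box-EN with $K$ times as many measurements, followed by debiasing and an entrywise rule, matches every decoder. This holds simultaneously for the mean squared error and for the whole support recovery curve. The factor $K$ is the best possible at every SNR and every $\epsilon$. The main step is an inequality between the risk of soft thresholding and mutual information.

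## I. Introduction

The Box-EN of Alrashdi, Ben Atitallah and Al-Naffouri [1] estimates a sparse bounded signal $\mathbf x_0$ from $\mathbf y=\mathbf H\mathbf x_0+\mathbf z$ and a noisy copy $\mathbf A$ of $\mathbf H$ by solving
$$\hat{\mathbf x}=\arg\min_{\mathbf x\in[l,u]^n}\ \|\mathbf y-\mathbf A\mathbf x\|^2+\lambda_1\|\mathbf x\|_1+\lambda_2\|\mathbf x\|^2,\tag{1}$$
where $l\le0\le u$ and $\lambda_1,\lambda_2>0$. This is the Elastic Net [2] restricted to a box. Its asymptotic mean squared error (MSE) and support recovery rates are computed in [1]. Those formulas leave open how much could be gained by a better method, including one that takes exponential time.

Two lines of work bear on this question. The first concerns optimal decoding. The replica prediction of Guo and Verdú [3] for the mutual information and minimum MSE was proved in [4], [5]. Reeves and Gastpar [6] compared efficient and optimal support recovery, with bounds that are tight in a scaling sense. Reeves, Xu and Zadik [7] showed that, for very sparse Bernoulli signals at signal-to-noise ratio $S$, approximate message passing (AMP) needs $(1+1/S)\ln(1+S)$ times the optimal number of measurements.

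The second line concerns convex programs. Bayati and Montanari [8] found the exact risk of the LASSO. Celentano and Montanari [9] proved that convex penalties are generically suboptimal, and Tan, Yang and Rush [10] gave lower bounds for rotationally invariant designs.

These works evaluate the gap for a given signal law, or show that it is positive. To our knowledge, the best previous upper bound on the measurement ratio that does not depend on the signal law is $1+S$. It follows by comparing the matched filter [6] with a decoder that is told all other entries. Under matrix uncertainty, this bound can be as large as $1/\epsilon^2$.

In this work, we replace $1+S$ by $1+\ln(1+S)$ and show that the new factor is exact. For signals that are not sparse, the same factor is attained by another separable convex penalty.

## II. Problem Setup

### A. System Model

The entries of $\mathbf x_0\in\mathbb R^n$ are iid copies of a bounded variable $X$, with $\mathbb P[X\ne0]=\kappa\in(0,1)$ and $V=\mathbb EX^2$. This is the iid form of the model in [1].

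The matrices $\mathbf H,\boldsymbol\Omega\in\mathbb R^{m\times n}$ have iid $\mathcal N(0,1/n)$ entries, and $\mathbf z\sim\mathcal N(0,\sigma_z^2\mathbf I)$. All of these are independent. We observe
$$\mathbf y=\mathbf H\mathbf x_0+\mathbf z,\qquad \mathbf A=\gamma\mathbf H+\epsilon\boldsymbol\Omega,\qquad\gamma=\sqrt{1-\epsilon^2}.$$
We assume $0\le\epsilon<1$, $\sigma_z+\epsilon>0$ and $m/n\to\delta\in(0,\infty)$. Put $\mathrm{SNR}=V/\sigma_z^2$ and
$$\nu=\frac{\sigma_z^2+\epsilon^2V}{\gamma^2},\qquad S=\frac V\nu,\qquad K=1+\ln(1+S).$$
This is the $K$ of the abstract.

A *decoder* is any function of $(\mathbf y,\mathbf A)$, possibly randomized. Decoders and tuning parameters may depend on the model parameters and on the law of $X$. Throughout, $Z$ is standard normal with density $\phi$ and tail $Q$, and "whp" means with probability tending to one.

### B. Performance Metrics

**Mean squared error.** The MSE of an estimate $\mathbf x$ is $\|\mathbf x-\mathbf x_0\|^2/n$.

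**Support recovery.** Each entry is declared on or off the support. The fractions of nonzero and zero entries that are classified correctly are $\Phi_{\rm on}$ and $\Phi_{\rm off}$, respectively.

**Effective SNR.** In the scalar channel $Y=\sqrt sX+Z$, let $I(s)$ be the mutual information and $\mathrm{mmse}(s)$ the minimum MSE. The latter is continuous and strictly decreasing, and $2I'=\mathrm{mmse}$ [11]. Let $\beta_s(\alpha)$ be the largest probability of detecting $X\neq0$ at false-alarm probability $\alpha\in(0,1)$. It is concave in $\alpha$, and continuous and nondecreasing in $s$.

A vector $\mathbf v$ has *effective SNR* $s$ if the empirical law of $(x_{0,i},v_i)$ converges weakly, in probability, to that of $(X,X+Z/\sqrt s)$. Applying the scalar posterior mean to each $v_i$ then gives $\mathrm{MSE}\to\mathrm{mmse}(s)$. Applying the scalar Neyman–Pearson test gives $(\Phi_{\rm off},\Phi_{\rm on})\to(1-\alpha,\beta_s(\alpha))$. Indeed, that test declares "off" on an interval, and the limiting fraction of entries with $0<|x_{0,i}|<c$ vanishes as $c\to0$.

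## III. Approach and Proofs

We first bound the SNR that any decoder can extract about one entry. We then show that the Box-EN exceeds this bound once the number of measurements is multiplied by $K$. Finally, we construct an example that needs the full factor. The resulting theorems are stated in Section IV.

### A. Absorbing the Uncertainty into the Noise

We have $\mathbf H=\gamma\mathbf A+\epsilon(\epsilon\mathbf H-\gamma\boldsymbol\Omega)$, and the matrix in parentheses is independent of $\mathbf A$. Given $\mathbf x_0$, the vector $\tilde{\mathbf y}=\mathbf y/\gamma$ therefore equals $\mathbf A\mathbf x_0$ plus independent white Gaussian noise of variance
$$\nu_n=(\sigma_z^2+\epsilon^2\|\mathbf x_0\|^2/n)/\gamma^2=\nu+O_P(n^{-1/2}).$$
When $|\nu_n-\nu|\le C/\sqrt n$, both Kullback–Leibler divergences between $\mathcal N(0,\nu_n\mathbf I_m)$ and $\mathcal N(0,\nu\mathbf I_m)$ stay bounded. Hence an event concerning $(\mathbf x_0,\mathbf A,\tilde{\mathbf y})$ holds whp in our model if and only if it holds whp in the model
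$$\tilde{\mathbf y}=\mathbf A\mathbf x_0+\sqrt\nu\,\mathbf g,\qquad\mathbf g\sim\mathcal N(0,\mathbf I_m).\tag{2}$$
We work with (2) from now on.

### B. A Ceiling for All Decoders

Let $\bar s>0$ be the largest $s$ satisfying
$$s\nu+s\,\mathrm{mmse}(s)\le\delta,\qquad 2I(s)\le\delta\ln(1+S).\tag{3}$$
The next lemma is a form of the decoupling principle [3]; see also [4], [5], [12]. We prove the form we need by the standard cavity method.

**Lemma 1.** *Consider the observations $\mathbf A$ and $\mathbf y_h=h\mathbf A\mathbf x_0+\mathbf g$. In every open interval of positive numbers there is an $h$ with the following property. For some $s\geq0$ with*
$$s\,(h^{-2}+\mathrm{mmse}(s))=\delta,\qquad2I(s)\le\delta\ln(1+h^2V),\tag{4}$$
*and along some subsequence of $n$, the Bayes risk for $x_{0,1}$ under any bounded loss converges to the Bayes risk in the scalar channel at SNR $s$.*

*Proof.* Let $\mathbf x,\mathbf x'$ be independent posterior samples, and let $\langle\cdot\rangle$ average over them. Write
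$$\mathbf w=\mathbf x-\mathbf x_0,\qquad\mathbf r=\mathbf y_h-h\mathbf A\mathbf x=\mathbf g-h\mathbf A\mathbf w,$$
and likewise $\mathbf w',\mathbf r'$. By Bayes' rule, $(\mathbf r,\mathbf r')$ and $(\mathbf g,\mathbf r)$ have the same law. In particular, $\mathbf r$ is standard normal.

*Step 1: the residual overlap concentrates.* Define
$$F_n(h)=\frac1n\ln\int e^{h\mathbf g^T\mathbf A\mathbf w-h^2\|\mathbf A\mathbf w\|^2/2}\,dP_X^{\otimes n}(\mathbf x),$$
so that $\mathbb EF_n=-I(\mathbf x_0;\mathbf y_h|\mathbf A)/n$.

The gradients of $F_n$ in $\mathbf g$ and $\mathbf A$ are $h\langle\mathbf A\mathbf w\rangle/n$ and $h\langle\mathbf r\mathbf w^T\rangle/n$. If $\mathbf a_i$ is column $i$ of $\mathbf A$, the first derivative in $x_{0,i}$ is $-h\mathbf a_i^T\langle\mathbf r\rangle/n$, and the second is at least $-h^2\|\mathbf a_i\|^2/n$. Thus resampling $x_{0,i}$ lowers $F_n$ by at most $C(|\mathbf a_i^T\langle\mathbf r\rangle|+\|\mathbf a_i\|^2)/n$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}F_n=O(1/n)$.

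Since $F_n''\ge-\langle\|\mathbf A\mathbf w\|^2\rangle/n$, the locally bounded functions $\mathbb EF_n+Ch^2$ are convex. Pass to a subsequence on which $\mathbb EF_n\to F$ pointwise, and choose $h$ at which $F$ is differentiable.

Set $U=\mathbf r^T\mathbf A\mathbf w/n$. Whp $\|\mathbf A\mathbf w\|^2\le Cn$ for all $\mathbf x$ in the support of the prior, and then
$$\tfrac1n\ln\langle e^{nbU}\rangle\le F_n(h+b)-F_n(h)+Cb^2.$$
Chernoff's bound, with small $b$ of either sign, gives $U\to F'(h)$ in probability. As $hU=(\mathbf g^T\mathbf r-\|\mathbf r\|^2)/n$, we obtain
$$\mathbf g^T\mathbf r/n\to q,\qquad\mathbf r^T\mathbf r'/n\to q,\qquad q=\delta+hF'(h)\ge0.\tag{5}$$
Deleting the first entry and column changes $\mathbb EF_n$ by $I(x_{0,1};\mathbf y_h|\mathbf A)/n=O(1/n)$. Hence (5) also holds in this reduced system, with the same $q$.

*Step 2: one entry sees a Gaussian channel.* Let $\mathbb P_t$ be the law of the data given $x_{0,1}=t$. Under $\mathbb P_0$, the data consist of the reduced system and an independent column $\mathbf a_1$. With brackets now referring to the reduced system,
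$$\Lambda_t:=\frac{d\mathbb P_t}{d\mathbb P_0}=\big\langle e^{ht\,\mathbf a_1^T\mathbf r-h^2t^2\|\mathbf a_1\|^2/2}\big\rangle .$$
Let $\tilde\Lambda_t$ be the same expression with $\delta$ in place of $\|\mathbf a_1\|^2$. Put $G=\mathbf a_1^T\langle\mathbf r\rangle$ and $\Lambda^*_t=e^{htG-h^2t^2q/2}$.

By (5), both $\mathbf r^T\langle\mathbf r\rangle/n$ and $\|\langle\mathbf r\rangle\|^2/n$ tend to $q$. Integrating over $\mathbf a_1$ shows that $\mathbb E_0\tilde\Lambda_t^2$, $\mathbb E_0\tilde\Lambda_t\Lambda_t^*$ and $\mathbb E_0(\Lambda_t^*)^2$ all tend to $e^{h^2t^2q}$. Uniform integrability holds because $\mathbf r$ is standard normal. Since $\Lambda_t/\tilde\Lambda_t$ is bounded and tends to one, $\mathbb E_0|\Lambda_t-\Lambda_t^*|\to0$.

The Bayes risk for a loss $\ell$ is $\mathbb E_0\inf_b\int\ell(t,b)\Lambda_t\,dP_X(t)$. We may replace $\Lambda_t$ by $\Lambda_t^*$ at a cost of $o(1)$. Under $\mathbb P_0$, $G$ tends in law to $\mathcal N(0,q)$ with bounded exponential moments. So the risk converges to that of the channel $G=hqX+\sqrt qZ$, whose SNR is $s=h^2q$. The joint law of $(x_{0,1},G)$ converges to that of the same channel.

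*Step 3: the two constraints.* Lower semicontinuity of mutual information, independence of the entries, and the Gaussian capacity bound give
$$I(s)\le\liminf I(x_{0,1};\mathbf y_h|\mathbf A)\le\liminf\tfrac1nI(\mathbf x_0;\mathbf y_h|\mathbf A)\le\tfrac\delta2\ln(1+h^2V).$$
In the full system, Gaussian integration by parts in $\mathbf A$ gives
$$\tfrac1n\mathbb E\langle\mathbf g^T\mathbf A\mathbf w\rangle=\tfrac h{n^2}\,\mathbb E\big\langle(\mathbf g^T\mathbf r)\|\mathbf w\|^2-(\mathbf g^T\mathbf r')\,\mathbf w^T\mathbf w'\big\rangle .$$
By (5), the left side tends to $(\delta-q)/h$. By (5) and Step 2, the right side tends to $hq\,\mathrm{mmse}(s)$. This proves (4). ∎

Now fix $s^+>\bar s$. If $h$ is slightly larger than $\nu^{-1/2}$, compactness shows that every solution of (4) is below $s^+$. For such $h$, a decoder for (2) can be run on $\mathbf y_h$ by adding noise. All entries have the same Bayes risk, so Lemma 1 bounds every average of bounded entrywise losses.

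Apply this to the squared loss, after clipping the estimate to the range of $X$. Apply it also to $\omega(1-\Phi_{\rm off})-\Phi_{\rm on}$, where $\omega$ is a supporting slope of $\beta_{s^+}$ at $\alpha$. Letting $s^+\downarrow\bar s$, we find that every decoder satisfies
$$\begin{aligned}\mathrm{MSE}\le D\text{ whp}&\ \Longrightarrow\ D\ge\mathrm{mmse}(\bar s),\\ \Phi_{\rm off}\ge1-\alpha,\ \Phi_{\rm on}\ge\beta\text{ whp}&\ \Longrightarrow\ \beta\le\beta_{\bar s}(\alpha).\end{aligned}\tag{6}$$

### C. Soft Thresholding and Mutual Information

Let $\mathrm{soft}(v;\theta)=\operatorname{sign}(v)(|v|-\theta)_+$, and define
$$\rho(x;\theta)=\mathbb E\big(\mathrm{soft}(x+Z;\theta)-x\big)^2,\qquad R(s)=\inf_{\theta\ge0}\mathbb E\rho(\sqrt sX;\theta).$$
We use the classical formulas (see [13])
$$\rho_0(\theta):=\rho(0;\theta)=2[(1+\theta^2)Q(\theta)-\theta\phi(\theta)],\qquad\rho(\infty;\theta)=1+\theta^2,$$
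$$\rho(x;\theta)=\rho_0+\int_0^{x^2}(1-\Pi(v))\,dv,\qquad\Pi(v)=\mathbb P[|\sqrt v+Z|>\theta].$$
The following inequality is the key ingredient of the paper.

**Lemma 2.** *If $\kappa\le1/5$, then $R(s)\le2I(2s)$ for every $s>0$.*

*Proof.* By scaling, take $s=1$. Let $P$ be the law of $\sqrt2X+Z$, and put
$$d(x)=2D_{\rm KL}\big(\mathcal N(\sqrt2x,1)\,\big\|\,P\big),\qquad d_0=d(0)>0.$$
Then $\mathbb Ed(X)=2I(2)$. We compare $d$ with $\rho$ through a two-point inequality, in the spirit of Brown and Low [14].

*Step 1: the two-point inequality.* We claim that
$$d(x)+e^{t/2}d_0\ge t\qquad\text{for }0\le t\le x^2.\tag{7}$$
Let $B\in\{0,1\}$ have mean $w=1/(1+e^{t/2})$. An average of divergences to a common law is smallest when that law is the mixture. Hence the left side of (7) is at least
$$\frac2wI(B;\sqrt2xB+Z)=\int_0^{2x^2}j(v)\,dv,$$
where $w\,j(v)$ is the minimum MSE for $B$ at SNR $v$. Conditioning on $B=1$ gives
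$$j(v)=\mathbb E\frac1{1+e^{(v-t)/2+\sqrt vZ}}=\mathbb P\Big[W+\sqrt vZ\le\frac{t-v}2\Big],$$
where $W$ is an independent standard logistic variable.

Each $W+\sqrt vZ$ is symmetric and unimodal, so $\mathbb P[W+\sqrt vZ\le c]$ is nonincreasing in $v$ when $c\ge0$. For $0\le a\le t$ it follows that
$$j(t-a)+j(t+a)=1+\mathbb P\big[W+\sqrt{t-a}\,Z\le\tfrac a2\big]-\mathbb P\big[W+\sqrt{t+a}\,Z\le\tfrac a2\big]\ge1.$$
Thus $\int_0^{2t}j\ge t$, which proves (7).

*Step 2: the threshold.* Choose $\theta$ so that $\rho_0=\min(d_0/2,1/4)$. Since $\rho_0(0.75)=0.2565\ldots$, we have $\theta>0.75$.

Take $t=\min(x^2,2\ln(1/\rho_0))$ in (7). Either $d_0=2\rho_0$, or $d_0>2\rho_0$ and $e^{t/2}\le4$. In both cases,
$$4(d_0-\rho_0)+d(x)-\rho(x;\theta)\ \ge\ t+4\rho_0-2\rho_0e^{t/2}-\rho(x;\theta)=:\Gamma(x^2).\tag{8}$$
Because $d_0\ge\rho_0$ and $1-\kappa\ge4\kappa$, averaging (8) gives
$$\mathbb Ed(X)-\mathbb E\rho(X;\theta)\ge\kappa\,\mathbb E[\Gamma(X^2)\mid X\ne0].$$
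It remains to prove that $\Gamma\ge0$.

*Step 3: $\Gamma$ first increases and then decreases.* Its derivative is $\Pi(v)-\min(1,\rho_0e^{v/2})$. This is positive exactly when $e^{-v/2}\Pi(v)>\rho_0$, which holds at $v=0$ because $2Q(\theta)>\rho_0$. So it suffices to show that $e^{-v/2}\Pi(v)$ is unimodal.

The derivative of that function has the sign of $N=2\Pi'-\Pi$. We have $\Pi'(v)=\phi(\theta)e^{-v/2}\sinh(\theta\sqrt v)/\sqrt v$, so the product formula for $\sinh$ yields
$$N'(v)=2\Pi'(v)\Big[\sum_{k\ge1}\frac{\theta^2}{\pi^2k^2+\theta^2v}-1\Big].$$
The bracket decreases from $\theta^2/6-1$. If $\theta\le1$, then $N$ is decreasing. If $\theta>1$, then $N$ is unimodal and $N(0)=2(\theta\phi(\theta)-Q(\theta))>0$. In either case $N$ changes sign at most once, from positive to negative, as required.

*Step 4: the endpoints.* We have $\Gamma(0)=\rho_0>0$ and $\Gamma(\infty)=4\rho_0+J(\theta)-3$, where
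$$J(\theta)=-2\ln\rho_0-\theta^2=-2\ln\Big(\sqrt{2/\pi}\int_0^\infty v^2e^{-\theta v-v^2/2}dv\Big).$$
The function $J$ is increasing and concave. Since $J(1.2)>3.25$, we have $\Gamma(\infty)>0$ for $\theta\ge1.2$.

On $[0.75,1.2]$, bound the convex function $\rho_0$ from below by its tangent at $1$, where $\rho_0(1)=0.1506\ldots$ and $\rho_0'(1)=-0.3332\ldots$. This gives a concave lower bound on $4\rho_0+J$. At $0.75$ the bound exceeds $0.93+2.15$, and at $1.2$ it exceeds $3.25$. Hence $\Gamma(\infty)>0$ on this interval too. ∎

Since $2I'=\mathrm{mmse}$ is strictly decreasing, $2I(2s)<2I(s)+s\,\mathrm{mmse}(s)$. Adding the two constraints in (3) therefore gives, for $\kappa\le1/5$,
$$\bar s\nu+R(\bar s)<\big[\bar s\nu+\bar s\,\mathrm{mmse}(\bar s)\big]+2I(\bar s)\le K\delta.\tag{9}$$

### D. Debiasing the Box-EN

For a closed, strongly convex function $f$ on $\mathbb R$ and a constant $\mu>0$, put
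$$\tilde{\mathbf x}=\arg\min_{\mathbf x}\ \tfrac12\|\tilde{\mathbf y}-\mathbf A\mathbf x\|^2+\sum_if(x_i),\qquad\mathbf x^d=\tilde{\mathbf x}+\mu\mathbf A^T(\tilde{\mathbf y}-\mathbf A\tilde{\mathbf x}).\tag{10}$$
The proximal map $\eta$ of $\mu f$ is nondecreasing and 1-Lipschitz, and $\tilde x_i=\eta(x_i^d)$. The following characterization is standard [8], [9]. We recall the argument so that box constraints are covered.

**Lemma 3.** *Suppose that $m/n\to\delta'$ and that $s,\mu>0$ satisfy*
$$\delta'=s\nu+s\,\mathbb E\big(\eta(X+Z/\sqrt s)-X\big)^2,\qquad\frac1\mu=\delta'-\mathbb E\eta'(X+Z/\sqrt s).\tag{11}$$
*Then $\mathbf x^d$ has effective SNR $s$.*

*Proof.* Let $b=\mathbb E\eta'/\delta'<1$. Start from $\mathbf p^{-1}=0$ and $\mathbf v^{-1}=\mathbf x_0+\mathbf g'/\sqrt s$, with $\mathbf g'$ independent standard normal. Iterate
$$\mathbf x^k=\eta(\mathbf v^{k-1}),\qquad\mathbf p^k=\tilde{\mathbf y}-\mathbf A\mathbf x^k+b\,\mathbf p^{k-1},\qquad\mathbf v^k=\mathbf x^k+\mathbf A^T\mathbf p^k/\delta'.$$
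The state evolution theorem [15], [16] says the following. For fixed $k$, the empirical law of $(x_{0,i},v_i^0,\dots,v_i^k)$ converges in probability, with second moments, to that of $(X,X+Z_0,\dots,X+Z_k)$. Moreover, $(\mathbf p^j)^T\mathbf p^k/m\to\delta'\mathbb EZ_jZ_k$. Here $(Z_k)$ is centered Gaussian and independent of $X$, the variable $Z_{-1}\sim\mathcal N(0,1/s)$ is independent of the others, and
$$\delta'\,\mathbb EZ_jZ_k=\nu+\mathbb E\big[(\eta(X+Z_{j-1})-X)(\eta(X+Z_{k-1})-X)\big].$$

By (11), every $Z_k$ has variance $1/s$. Expand $\eta$ in Hermite polynomials, and use $1-c^j\le j(1-c)$ for $|c|\le1$ together with $\eta'^2\le\eta'$. This gives
$$\mathbb E(Z_{k+1}-Z_k)^2\le b\,\mathbb E(Z_k-Z_{k-1})^2.$$
So successive iterates differ by $o(\sqrt n)$ in norm, as $n\to\infty$ and then $k\to\infty$. Since $\mu=1/(\delta'(1-b))$,
$$\mathbf v^k=\mathbf x^{k+1}+\mu\mathbf A^T(\tilde{\mathbf y}-\mathbf A\mathbf x^{k+1})+o(\sqrt n).$$
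Also, $(\mathbf v^k-\mathbf x^{k+1})/\mu$ is a subgradient of the penalty at $\mathbf x^{k+1}$. The objective in (10) thus has a subgradient of norm $o(\sqrt n)$ there. Strong convexity gives $\mathbf x^{k+1}=\tilde{\mathbf x}+o(\sqrt n)$, and so $\mathbf v^k=\mathbf x^d+o(\sqrt n)$. ∎

The Box-EN is the case $\tilde{\mathbf x}=\hat{\mathbf x}/\gamma$, with $f(x)=\lambda_1|x|/(2\gamma)+\lambda_2x^2/2$ on $[l/\gamma,u/\gamma]$. Its proximal map is
$$\eta(v)=\mathrm{clip}_{[l/\gamma,\,u/\gamma]}\Big(\frac{\mathrm{soft}(v;\mu\lambda_1/(2\gamma))}{1+\mu\lambda_2}\Big).\tag{12}$$
Here $\eta$ is bounded and $0\le\mu\eta'\le1/\lambda_2$. Brouwer's theorem, applied to
$$(1/s,\mu)\mapsto\big(\nu+\mathbb E(\eta-X)^2,\ 1+\mu\mathbb E\eta'\big)/\delta',$$
shows that (11) always has a solution. We call the corresponding $\mathbf x^d$ the *debiased Box-EN*.

### E. Tuning the Penalty

Let $\kappa\le1/5$ and $\delta'=K\delta$, and let $[l,u]$ contain the range of $X$.

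We need two facts about the optimal threshold. With $Y=\sqrt sX+Z$ and $p$ its density, Stein's formula gives
$$\mathbb E\rho=1-2\mathbb P[|Y|\le\theta]+\mathbb E\min(Y^2,\theta^2),\qquad\tfrac12\partial_\theta\mathbb E\rho=\theta\,\mathbb P[|Y|>\theta]-p(\theta)-p(-\theta).$$
The derivative is negative at $\theta=0$. It is positive for large $\theta$, because $\theta Q(\theta-x)-\phi(\theta-x)$ is at least $-\phi(\theta)$ for all $x$, is increasing for $x>0$, and is much larger than $\phi(\theta)$ for fixed $x>0$. Hence $R(s)$ is attained at some $\theta_*\in(0,\infty)$, and $R(s)<sV$.

At this stationary point, integration by parts gives
$$R(s)=\mathbb P[|Y|>\theta_*]+\mathbb E\big[\sqrt sXY\,1_{\{|Y|\le\theta_*\}}\big]\ge\mathbb P[|Y|>\theta_*].\tag{13}$$

The function $R$ is $V$-Lipschitz. By (9), $s\nu+R(s)$ has a first point after $\bar s$ at which it reaches $K\delta$. Any $s>\bar s$ just below that point satisfies
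$$s\nu+R(s)<K\delta<s\nu+sV.\tag{14}$$
Fix such an $s$, and consider
$$\eta(v)=\mathrm{clip}_{[l/\gamma,u/\gamma]}\big(c\,\mathrm{soft}(v;\theta/\sqrt s)\big).$$
Clipping cannot increase the error. So for $\theta=\theta_*$ and some $c<1$ close to one, $s\nu+s\mathbb E(\eta-X)^2<K\delta$. As $\theta\to\infty$, the left side tends to $s\nu+sV$. Thus the first equation of (11) holds for some $\theta>\theta_*$.

By (13), $\mathbb E\eta'\le R(s)<K\delta$, so the second equation defines $\mu>0$. Comparing with (12), we set
$$\lambda_1=\frac{2\gamma\theta}{\mu\sqrt s},\qquad\lambda_2=\frac{1/c-1}{\mu}.\tag{15}$$
By Lemma 3, the debiased Box-EN has effective SNR $s>\bar s$.

For arbitrary $\kappa$, we use the monotone transport map $T(y)=Q^{-1}(\mathbb P[Y>y])$, as in Talagrand's proof of the Gaussian transport inequality [17]. The variable $T(Y)$ is standard normal, and $p=\phi(T)T'$. Concavity of $\phi\circ Q^{-1}$ and Jensen's inequality give $p\le\phi(T)$, which is the known bound $0<T'\le1$ [18].

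Hence $\eta_0(v)=v-T(\sqrt sv)/\sqrt s$ is nondecreasing and 1-Lipschitz. By Stein's lemma,
$$s\,\mathbb E(\eta_0-X)^2=\mathbb E(Z-T(Y))^2=2\,\mathbb E(1-T')\le-2\,\mathbb E\ln T'=2I(s).$$
In particular, $\mathbb E\eta_0'\le I(s)$.

By (3), $\bar s\nu+2I(\bar s)<K\delta$. Also $2I(s)<sV$. So (14) holds for some $s>\bar s$ with $2I$ in place of $R$. Then $\eta=c\eta_0$ solves (11) for some $c\in(0,1)$ and $\mu>0$. This $\eta$ is the proximal map of $\mu f=\Psi^*-x^2/2$, where $\Psi'=\eta$ and $\Psi^*$ is the convex conjugate. The function $f$ is strongly convex because $c<1$, so Lemma 3 applies.

### F. An Example That Needs the Full Factor

Fix $S$ and $\zeta\in(0,1)$. Let the nonzero entries either all equal $1$ or be uniform on $\{\pm1\}$, so that $\nu=\kappa/S$. Set
$$L=\ln\frac1\kappa,\qquad\delta=(1+\zeta)\frac{2\kappa L}{\ln(1+S)},\qquad s_0=\frac{\delta}{(1+\zeta)\nu}\ge2L.$$
This $\delta$ is just above the all-or-nothing threshold of [7]. In this subsection, $o(1)$ denotes a quantity that is bounded whp, as $n\to\infty$, by a function of $\kappa$ that vanishes as $\kappa\to0$.

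*A decoder with effective SNR $s_0$.* Split the indices into $\lceil L\rceil$ nearly equal blocks. Fix a block $\mathcal I$ with complement $\mathcal J$, and write
$$\tilde{\mathbf y}=\mathbf A_{\mathcal J}\mathbf x_{0,\mathcal J}+\tilde{\mathbf g}.$$
Given $\mathbf x_0$, the noise $\tilde{\mathbf g}$ is white Gaussian and independent of $\mathbf A_{\mathcal J}$. Its variance is $\tilde\nu=\nu+\|\mathbf x_{0,\mathcal I}\|^2/n=\nu(1+o(1))$.

Let $\check{\mathbf x}$ minimize $\|\tilde{\mathbf y}-\mathbf A_{\mathcal J}\mathbf x\|$ over $\mathbf x\in\{0,\pm1\}^{\mathcal J}$ with at most $\kappa|\mathcal J|+n^{2/3}$ nonzero entries. The true vector is feasible whp, so the minimum is at most $\|\tilde{\mathbf g}\|$.

Let $\mathcal T$ be the true support in $\mathcal J$. For a candidate $\mathbf x$, put $\Delta=\|\mathbf x_{\mathcal T}-\mathbf x_{0,\mathcal T}\|^2/(\kappa n)$ and $\bar\Delta=\min(\Delta,1)$. Since $|\mathcal T|=o(1)m$, all singular values of $[\sqrt n\mathbf A_{\mathcal T},\ \tilde{\mathbf g}/\sqrt{\tilde\nu}]$ equal $\sqrt m(1+o(1))$. Therefore, uniformly over candidates,
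$$\|\tilde{\mathbf y}-\mathbf A_{\mathcal T}\mathbf x_{\mathcal T}\|^2=(1+o(1))(1+\Delta S)\|\tilde{\mathbf g}\|^2.$$

Condition on $(\mathbf x_0,\mathbf A_{\mathcal T},\tilde{\mathbf g})$. The entries of $\mathbf x$ outside $\mathcal T$ contribute a vector that is zero or uniformly oriented. A spherical cap of angle $\varphi\le\pi/2$ has measure at most $\sin^{m-1}\varphi$. So the candidate has residual norm at most $\|\tilde{\mathbf g}\|$ with probability at most
$$\Big(\frac{1+o(1)}{1+\Delta S}\Big)^{(m-1)/2}\le e^{-\kappa nL[(1+\zeta)\bar\Delta-o(1)]},$$
where we used $\ln(1+\Delta S)\ge\bar\Delta\ln(1+S)$.

There are $3^{|\mathcal T|}=e^{o(1)\kappa nL}$ choices of $\mathbf x_{\mathcal T}$. Each leaves at most $\bar\Delta\kappa n+2n^{2/3}$ nonzero entries to be placed outside $\mathcal T$, and so has at most $e^{\kappa nL(\bar\Delta+o(1))}$ completions. A union bound shows that $\check{\mathbf x}$ has $\Delta=o(1)$. Hence $\|\check{\mathbf x}-\mathbf x_{0,\mathcal J}\|^2=o(1)\kappa n$.

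There are only $e^{o(1)m}$ integer vectors this short. A chi-squared tail bound and another union bound give
$$\|\mathbf A_{\mathcal J}(\check{\mathbf x}-\mathbf x_{0,\mathcal J})\|^2=o(1)\|\tilde{\mathbf g}\|^2.$$

Let $\mathbf e$ be the unit vector along $\tilde{\mathbf y}-\mathbf A_{\mathcal J}\check{\mathbf x}$, and put $\mathbf v=\sqrt n\mathbf A_{\mathcal I}^T\mathbf e$. Given $(\mathbf x_0,\mathbf A_{\mathcal J},\tilde{\mathbf g})$, Gaussian conditioning yields
$$\mathbf v\sim\mathcal N\Big(\chi\,\mathbf x_{0,\mathcal I},\ \mathbf I-\frac{\mathbf x_{0,\mathcal I}\mathbf x_{0,\mathcal I}^T}{n\tilde\nu}\Big),\qquad\chi=\frac{\tilde{\mathbf g}^T\mathbf e}{\sqrt n\,\tilde\nu}=(1+o(1))\sqrt{\delta/\nu}.$$
For small $\kappa$ we have $\chi^2>s_0$ whp. The rank-one term does not affect the limiting empirical law. The decoder estimates $\chi$ consistently from $\|\mathbf v\|^2/|\mathcal I|=1+\kappa\chi^2+O_P(n^{-1/2})$, rescales $\mathbf v$, and adds independent noise to reach SNR exactly $s_0$. It does this for each block.

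*The cost for the Box-EN.* Suppose that (11) holds with $s\ge s_0$. Put $\psi(v)=\sqrt s\,\eta(v/\sqrt s)$ and $\vartheta=(1-\zeta)\sqrt{2L}\le\sqrt s$.

If $\psi(\vartheta)\ge1$ or $\psi(-\vartheta)\le-1$, the zero entries contribute at least $(1-\kappa)Q(\vartheta)$ to $s\mathbb E(\eta-X)^2$. This exceeds $2\kappa L$ for small $\kappa$.

Otherwise, $\psi(v)\le1+(v-\vartheta)_+$, and so $\sqrt s-\psi(\sqrt s+Z)\ge\vartheta-|Z|-1$. The symmetric bound holds for negative entries. By Jensen's inequality, the nonzero entries contribute at least $\kappa(\vartheta-2)^2$.

In both cases,
$$\delta'\ge s_0\nu+\kappa(\vartheta-2)^2=\frac{1+(1-\zeta)^2\ln(1+S)-o(1)}{1+\zeta}\,\delta.\tag{16}$$
The factor on the right tends to $K$ as $\kappa\to0$ and then $\zeta\to0$.

## IV. Main Results

The first theorem follows from (6) and the tuning (15).

**Theorem 1 (Limit on the gain of any decoder).** *Assume the model of Section II-A with $\kappa\le1/5$, and let $[l,u]$ contain the range of $X$. For every $\delta>0$ there are $\lambda_1,\lambda_2>0$ and $s>0$ such that:*

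1. *With $m/n\to K\delta$, the debiased Box-EN has effective SNR $s$. Entrywise rules therefore attain the MSE $\mathrm{mmse}(s)$ and every pair $(\Phi_{\rm off},\Phi_{\rm on})=(1-\alpha,\beta_s(\alpha))$.*
2. *With $m/n\to\delta$, no decoder attains $\mathrm{MSE}\le\mathrm{mmse}(s)$ whp. For $\beta>\beta_s(\alpha)$, no decoder attains both $\Phi_{\rm off}\ge1-\alpha$ and $\Phi_{\rm on}\ge\beta$ whp.*

*Remark 1 (Role of the uncertainty).* We have $K\le1+\ln(1/\epsilon^2)$ even without measurement noise. Any fixed uncertainty therefore bounds the advantage of unlimited computation, uniformly over the SNR and the signal law.

*Remark 2 (The detector of [1]).* The rule in [1] declares entry $i$ on the support when $|\hat x_i|\ge\xi$. Since $\hat x_i=\gamma\eta(x_i^d)$, this is a threshold test on $x_i^d$. For $0<\xi<u$ it is a Neyman–Pearson test if $X$ is symmetric and $l=-u$, or if $X\ge0$ and $l=0$. In these cases the support guarantee holds for the unmodified detector, at its own false-alarm rate. The MSE guarantee does use the debiasing and the entrywise rule.

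The next theorem follows from Section III-F.

**Theorem 2 (The factor is exact).** *Fix $\epsilon$, the SNR and $K'<K$. Let the nonzero entries all equal $1$, or be uniform on $\{\pm1\}$. For every sufficiently small $\kappa$ there are $\delta,s_0>0$ such that:*

1. *With $m/n\to\delta$, some decoder has effective SNR $s_0$.*
2. *With $m/n\to\delta'\le K'\delta$, the debiased Box-EN has effective SNR below $s_0$ for all $\lambda_1,\lambda_2,l,u$. The same holds for every separable penalty covered by Lemma 3.*

*Remark 3 (Both metrics).* For these two signal laws, $\beta_s(\alpha)$ is strictly increasing in $s$. So the decoder in part 1 is strictly better in MSE and at every false-alarm rate.

The transport construction of Section III-E removes the sparsity assumption if the penalty may be changed.

**Theorem 3 (Arbitrary sparsity).** *For every bounded $X$, every $\kappa\in(0,1)$ and every $\delta>0$, both parts of Theorem 1 hold with the Box-EN replaced by (10), for a suitable strongly convex $f$.*

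*Remark 4 (Other penalties).* By Theorems 2 and 3, $K$ is also the exact worst-case factor for the whole class (10). On sparse signals, the Box-EN already attains it.

## V. Numerical Results

The table evaluates $K$, the matched-filter bound $1+S$, and the AMP ratio for the Bernoulli example of [7]. The first row is the setting simulated in [1].

| $\epsilon^2$ | SNR | $1+S$ | $K$ | AMP example |
|---|---|---|---|---|
| $0.1$ | $0.5$ | $1.43$ | $1.36$ | $1.19$ |
| $0.1$ | $10$ | $5.5$ | $2.70$ | $2.08$ |
| $0.1$ | $\infty$ | $10$ | $3.30$ | $2.56$ |
| $0.01$ | $\infty$ | $100$ | $5.61$ | $4.65$ |
| $10^{-4}$ | $\infty$ | $10^4$ | $10.21$ | $9.21$ |

The last two columns differ by $1-\ln(1+S)/S<1$. So replacing the Box-EN with Bayes-optimal AMP lowers the worst-case factor by less than one.

## VI. Conclusions

For bounded iid signals with $\kappa\le1/5$, the worst-case factor in measurements between the tuned, debiased Box-EN and the best decoder is exactly $1+\ln(1+S)$. The upper bound combines a capacity constraint on all decoders with a comparison between soft thresholding and mutual information. Very sparse binary signals show that it cannot be lowered. The constant $1/5$ comes from the proof of Lemma 2, and we have not determined the largest $\kappa$ for which Theorem 1 holds.
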